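\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\D{\mathcal{D}}
\def\Err{\mathcal{E}}
\def\Lg{\mathcal{L}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Margin Bounds for the Generalization of the Lion Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lion optimizer moves along the sign of a gradient estimator. Huang, Zhang and Chen bounded its generalization error by $O(\frac{1}{N\tau^T})$ for $N$ samples and $T$ iterations, where the margin $\tau$ is the least magnitude of a non-zero entry of the estimator. We determine how far this dependence on the margin can be improved. Consider bounded losses with gradient entries at most $G$, batches of size $b$, and the runs on which $\tau\geq\rho G$. For $\rho\leq 1/b$ the margin guarantees nothing: the error can be constant. For $\rho\geq 8/b$ the worst-case error over all horizons is $\Theta(N^{-1/2}+\frac{1}{N\rho})$. If the horizon and dimension are polynomial in $N$, and $\rho$ exceeds $1/b$ by a polylogarithmic factor, the worst-case error is $\tilde\Theta(N^{-1/2}+N^{-3/4}\rho^{-1/2})$. The last rate is polynomially smaller than the one that differential privacy gives for adaptive threshold queries. It rests on a new transfer lemma for mechanisms whose likelihood ratios are built from few functions. All lower bounds use smooth Lipschitz losses.
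\end{abstract}

\section{Introduction}
Sign-based optimizers such as SignSGD~\citep{signsgd} and Lion~\citep{lion} are widely used to train large models. Their generalization is harder to analyze than that of SGD. Stability arguments~\citep{hardt,lei} follow two runs on neighboring datasets, and the sign function can separate these runs in one step. Bounds for related nonlinear updates, such as rounded gradients~\citep{luo} and normalized momentum~\citep{chenwei}, accumulate over the iterations.

Recently, Huang, Zhang and Chen~\citep{clion} proposed to control this discontinuity by the margin $\tau$, the least magnitude of a non-zero entry to which Lion applies the sign. They obtained the bound $O(\frac{1}{N\tau^T})$, and designed the CLion optimizer, which takes a sign step only when the margin exceeds a threshold. They gave no lower bound. This leaves open how large the margin must be to guarantee anything, and what it guarantees then.

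Meanwhile, a similar condition appears in differential privacy. The BetweenThresholds mechanism of Bun, Steinke and Ullman~\citep{bsu} answers adaptive threshold queries until one comes within $\rho$ of the threshold, at privacy cost $\tilde O(\frac1{N\rho})$. Together with the transfer theorems from privacy to generalization~\citep{dwork,bassily,jung}, it yields an error of $\tilde O(N^{-1/2}+\frac1{N\rho})$ for full-batch sign methods with margin $\rho G$. To our knowledge, this is the best margin bound that follows from earlier work. We show that it is attained for exponentially long runs, and that it is polynomially loose for runs of polynomial length (see Table~\ref{tab:1}).

\begin{table}[ht]
\centering
\caption{\textbf{Generalization error} in terms of the margin $\tau\geq\rho G$. The first row bounds the signed expected gap. The other rows concern Definition~\ref{def:err} and omit an additive $N^{-1/2}$. Our rates are worst cases over losses, batch schedules and momentum parameters, with $b$ dividing $N$.}
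\label{tab:1}
\medskip
\begin{tabular}{c|c|c|c}
\hline
\textbf{Reference} & \textbf{Regime} & \textbf{Size of $T,d$} & \textbf{Error}\\ \hline
\citep{clion} & $b=1$ & any & $O(1/(N\tau^T))$\\ \hline
\citep{bsu} with \citep{bassily} & $b=N$ & polynomial & $\tilde O(1/(N\rho))$\\ \hline
Theorem~\ref{th:3} & $\rho\leq1/b$ & polynomial & $\Theta(1)$\\ \hline
Theorems~\ref{th:1} and~\ref{th:4}(a) & $\rho\geq8/b$ & any & $\Theta(1/(N\rho))$\\ \hline
Theorems~\ref{th:2} and~\ref{th:4}(b) & $\rho\geq C\log^2(NdT)/b$ & polynomial & $\tilde\Theta(N^{-3/4}\rho^{-1/2})$\\ \hline
\end{tabular}
\end{table}

\subsection*{Contributions}
\begin{itemize}
\item[1)] We locate the threshold at which the margin becomes informative: it lies between $G/b$ and $8G/b$. For the batch size $b=1$ analyzed in~\citep{clion}, even the largest possible margin allows constant error.
\item[2)] Above the threshold, we prove a bound $\frac{8}{N\rho}+\frac1{\sqrt N}$ that does not depend on the horizon, dimension, step size or momentum. A two-dimensional example matches it. Thus, uniformly in the horizon, the power of the inverse margin can be lowered from $T$ to $1$ and no further.
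\item[3)] For polynomial horizon and dimension, we prove upper and lower bounds of order $N^{-1/2}+N^{-3/4}\rho^{-1/2}$, matching up to logarithms. This is our main result. The upper bound holds for arbitrary adaptive threshold queries.
\end{itemize}

\section*{Notations}
We write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$ and $\sign(0)=0$. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume $N\geq3$ and put $\Lg=\log(NdT)$. The symbols $\tilde O,\tilde\Theta$ hide powers of $\Lg$. For a function $u$ and a signed measure $\mu$, let $\langle u,\mu\rangle=\int u\,d\mu$.

\section{Preliminaries}
\subsection{Problem}
Let $S=(\xi_1,\dots,\xi_N)$ be drawn i.i.d.\ from a distribution $\D$ on $\Xi$, and let $\mu_S$ be its empirical measure. For a loss $f(w;\xi)$ differentiable in $w\in\R^d$, the population and empirical risks are $F(w)=\langle f(w;\cdot),\D\rangle$ and $F_S(w)=\langle f(w;\cdot),\mu_S\rangle$. We write $S^{i\to x}$ for $S$ with $\xi_i$ replaced by $x$.

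\subsection{Minibatch Lion Optimizer}
A \emph{schedule} is a sequence of $b$-element sets $B_1,\dots,B_T\subseteq[N]$, independent of $S$. This covers the single-sample algorithm of~\citep{clion}, random reshuffling and full batches. From a fixed $w_0$ and $m_0=0$, with $\beta_1,\beta_2\in[0,1)$, Lion computes
\begin{align*}
g_t&=\tfrac1b\textstyle\sum_{i\in B_t}\nabla f(w_{t-1};\xi_i), & c_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
w_t&=w_{t-1}-\eta(\sign(c_t)+\lambda w_{t-1}), & m_t&=\beta_2m_{t-1}+(1-\beta_2)g_t .
\end{align*}
Hence $c_t=\sum_{s\leq t}a_{t-s}g_s$, where $a_0=1-\beta_1$ and $a_k=\beta_1(1-\beta_2)\beta_2^{k-1}$ for $k\geq1$. These coefficients sum to one. So the weight $\omega_{t,i}=\frac1b\sum_{s\leq t}a_{t-s}\one\{i\in B_s\}$ of sample $i$ in $c_t$ satisfies
\begin{equation}\label{eq:omega}
\omega_{t,i}\leq 1/b,\qquad \textstyle\sum_{i=1}^N\omega_{t,i}\leq1 .
\end{equation}

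\subsection{Definition of Generalization Error at a Given Margin}
The margin of a run is $\tau=\min\{|c_{t,j}|: t\in[T],\,j\in[d],\,c_{t,j}\neq0\}$, with $\min\emptyset=\infty$. It is a random variable that can be observed during training. We measure it in units of the gradient bound $G$ of Assumption~\ref{ass:1} below.

\begin{definition}\label{def:err}
The generalization error at relative margin $\rho>0$ is
\[
\Err(\rho)=\E\big[\,|F(w_T)-F_S(w_T)|\;\one\{\tau\geq\rho G\}\big].
\]
\end{definition}

Thus the probability of seeing a margin of at least $\rho G$ together with a gap above $\Err(\rho)/\delta$ is at most $\delta$. One could instead require the margin on every dataset, but this is degenerate for $\rho>2/b$. By~\eqref{eq:omega} and induction on $t$, neighboring datasets would then produce the same signs, so the output would not depend on the data.

\section{Generalization Analysis}
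This section gives the upper bounds. They hold for every schedule and all $\eta,\lambda,\beta_1,\beta_2$, under one condition.

\begin{assumption}[\textbf{Boundedness}]\label{ass:1}
For all $w,\xi,j$, we have $0\leq f(w;\xi)\leq1$ and $|\partial_jf(w;\xi)|\leq G$.
\end{assumption}

The gradient condition is weaker than the Lipschitz assumption of~\citep{clion}, and we do not need smoothness. Boundedness of the loss is an extra assumption, also used in the nonconvex analysis of~\citep{hardt}.

\subsection{Generalization Error for Arbitrary Horizons}

\begin{theorem}\label{th:1}
Under Assumption~\ref{ass:1}, if $\rho\geq8/b$, then
\[
\Err(\rho)\leq\frac1{\sqrt N}+\frac8{N\rho}.
\]
\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:a}. It uses distance to instability, as in~\citep{dworklei,bsu}, and exchangeable pairs, as in~\citep{chatterjee}. No union bound over iterations is needed, because a minimum can only increase if the entry attaining it increases.
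\end{remark}

\subsection{Generalization Error for Polynomial Horizons}
Let $\mathcal G$ be a finite set of functions $\Xi\to[-\frac12,\frac12]$, called \emph{generators}. A \emph{monomial} is a finite product of generators, with repetitions allowed; the empty product is $1$. Define
\[
\|h\|_{\mathcal G}=\inf\Big\{\sum_{k\geq1}|\alpha_k| : h=\sum_{k\geq1}\alpha_ku_k\text{ with monomials }u_k\Big\}.
\]
This norm dominates the supremum norm. It is submultiplicative and countably subadditive, so power series can be estimated term by term.

\begin{lemma}[\textbf{Transfer with Few Generators}]\label{lem:transfer}
Let $Y$ be drawn from a finite set with probabilities $K(y\mid S)>0$. Attach to each $y$ a nonempty set $\mathcal G_y$ of at most $R$ generators, and put
\[
h_i(x)=\frac{K(Y\mid S^{i\to x})}{K(Y\mid S)}-1,\qquad \Delta=\sqrt{\frac{4\log N\,\log(R+1)}{N}}.
\]
Suppose that $\frac1N\sum_i\|h_i\|_{\mathcal G_Y}\leq H$ for a random variable $H$ with $\E(H-\gamma)_+^2\leq N^{-2}$, where $32\Delta\leq\gamma\leq1$. Then
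\[
\E\max_{u\in\mathcal G_Y}|\langle u,\mu_S-\D\rangle|\leq100\sqrt{\gamma\Delta}.
\]
\end{lemma}

Differential privacy bounds the $h_i$ by about $\gamma$ in the supremum norm and gives an error of order $\gamma$. With the stronger norm, the error drops to the geometric mean of $\gamma$ and the non-adaptive rate $\Delta$.

\begin{theorem}\label{th:2}
Under Assumption~\ref{ass:1}, if $\rho\geq C\Lg^2/b$, then
\[
\Err(\rho)\leq\frac9{\sqrt N}+\frac{C\Lg^{3/2}}{N^{3/4}\sqrt\rho}.
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:b}. For the theorem, we randomize the signs and halt when an entry is ambiguous, which gives $\gamma=\tilde O(\frac1{N\rho})$ with $dT+1$ generators. For the lemma, we study the posterior of the sample, following~\citep{jung}. An exact identity shows that a biased posterior must also fluctuate. We then reveal a direction of large fluctuation, which increases the bias, and repeat. A large initial bias would grow beyond what the likelihood ratios allow. The revealing step adapts the pinning method~\citep{montanari,rt}, with directions chosen by the exponential mechanism as in~\citep{mwem}. The hypothesis is in the spirit of the low-complexity gradient conditions of~\citep{cd,eldan}.

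\begin{remark}
The proofs use only that the functions evaluated at step $t$ are determined by the earlier signs. Taking $b=N$ and $\beta_1=0$, both theorems therefore hold for any analyst who asks $T$ adaptive bounded queries, sees the signs of their empirical means, and then selects a test function. At $\rho=\mathrm{polylog}(N)/N$, the privacy bound is $1/\mathrm{polylog}(N)$, while Theorem~\ref{th:2} gives $\tilde O(N^{-1/4})$. The theorems also cover the runs on which CLion with threshold $\rho G$ takes only sign steps.
\end{remark}

\section{Lower Bound Analysis}
This section gives the matching examples. The proofs are in Appendix~\ref{app:c}. Call an instance \emph{regular} if $\eta=1/\sqrt d$, $\lambda=0$, and the loss takes values in $[0,1]$ and is $G$-Lipschitz and $L$-smooth in the Euclidean norm, with $G,L\leq C$. Regular instances satisfy Assumption~\ref{ass:1}, as well as the conditions on the loss and step size in~\citep[Theorem~1]{clion}.

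\subsection{Margins below the Threshold}

\begin{theorem}\label{th:3}
For $\beta_1=\beta_2=0$ there is a regular instance with $d=2N$ such that, on every dataset and every schedule that uses each index at least $2N$ times,
\[
\tau\geq G/b\qquad\text{and}\qquad F(w_T)-F_S(w_T)\geq3/8 .
\]
\end{theorem}

Uniform sampling with $b=1$ and $T=4N^2$ meets the condition with probability at least $1-Ne^{-N/2}$, by a Chernoff bound.

\subsection{Margins above the Threshold}
Let $n=N/b$ be an integer. An \emph{epoch schedule} consists of successive groups of $n$ batches, each of which partitions $[N]$, as in random reshuffling. Put
\[
\chi=\beta_1(1-\beta_1)\,n(1-\beta_2)\,\beta_2^{2n}\leq1 .
\]

\begin{theorem}\label{th:4}
Let $0<\beta_1\leq\beta_2<1$ and $\rho\geq1/N$. There are regular instances and horizons such that, for every epoch schedule,
\begin{itemize}
\item[(a)] $\Err(\rho)\geq c\big(N^{-1/2}+\frac{\chi}{N\rho}\big)$, with $d\leq2$;
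\item[(b)] $\Err(\rho)\geq c\big(N^{-1/2}+\sqrt\chi\,N^{-3/4}\rho^{-1/2}\big)$, with $d\leq\sqrt N$ and $T\leq2N^2$.
\end{itemize}
\end{theorem}

The construction makes Lion's momentum add up a statistic over a whole epoch, while a deterministic signal keeps every active entry away from zero. The sign of the statistic is then read, and the momentum is erased. Programming gradient methods through the loss is an established technique~\citep{abbe,amir}. What is new here is that the margin is preserved. Part~(b) runs the majority attack of~\citep{ladder,dwork} for as long as the margin allows.

\begin{remark}
The choice $\beta_1=\frac12$, $\beta_2=1-\frac{b}{2N}$ gives $\chi\geq\frac1{32}$. So Theorem~\ref{th:1} is optimal up to constants, and Theorem~\ref{th:2} up to $\Lg^{3/2}$, for every $b$ dividing $N$. If $N/b$ is bounded, this holds for any fixed $0<\beta_1\leq\beta_2<1$, including the default $(0.9,0.99)$. The horizon in part~(a) is exponentially long, and Theorem~\ref{th:2} shows that a polynomial one cannot suffice in general.
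\end{remark}

\section{Conclusions}
We determined what the margin of a Lion run guarantees in the worst case. It guarantees nothing up to $G/b$. Beyond this scale, and apart from the sampling error $N^{-1/2}$, the error is of order $\frac1{N\rho}$ for arbitrary horizons and, up to logarithms, $N^{-3/4}\rho^{-1/2}$ for polynomial ones. We have not determined the exact logarithmic factors, the polynomial-horizon rate for $1/b<\rho<C\Lg^2/b$, or the sharp rate when the momentum parameters are fixed and $N/b\to\infty$.

{\small
\begin{thebibliography}{99}
\bibitem{abbe} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
\bibitem{amir} I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.
\bibitem{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
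\bibitem{signsgd} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli, and A.~Anandkumar. signSGD: Compressed optimisation for non-convex problems. \emph{ICML}, 2018.
\bibitem{ladder} A.~Blum and M.~Hardt. The Ladder: A reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
\bibitem{bsu} M.~Bun, T.~Steinke, and J.~Ullman. Make up your mind: The price of online queries in differential privacy. arXiv:1604.04618, 2016.
\bibitem{chatterjee} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields}, 2007.
\bibitem{cd} S.~Chatterjee and A.~Dembo. Nonlinear large deviations. \emph{Adv. Math.}, 2016.
\bibitem{chenwei} H.~Chen, K.~Wei, X.~Yuan, and L.~Luo. Stability and generalization of stochastic nonconvex optimization under heavy-tailed noise: From gradient norm to Goldstein stationarity. arXiv:2601.19730, 2026.
\bibitem{lion} X.~Chen, C.~Liang, D.~Huang, E.~Real, et al. Symbolic discovery of optimization algorithms. \emph{NeurIPS}, 2023.
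\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{dworklei} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem{eldan} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 2018.
\bibitem{mwem} M.~Hardt, K.~Ligett, and F.~McSherry. A simple and practical algorithm for differentially private data release. \emph{NeurIPS}, 2012.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{clion} F.~Huang, G.~Zhang, and S.~Chen. CLion: Efficient cautious Lion optimizer with enhanced generalization. arXiv:2604.14587, 2026.
\bibitem{jung} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. arXiv:1909.03577, 2019.
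\bibitem{lei} Y.~Lei, Z.~Wang, and X.~Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
\bibitem{luo} X.~Luo, B.~Luo, and J.~Li. Generalization bounds for gradient methods via discrete and continuous prior. \emph{NeurIPS}, 2022.
\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 2008.
\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\end{thebibliography}
}

\appendix

\section{Generalization Analysis for Arbitrary Horizons}\label{app:a}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Condition on the schedule. Consider the modified run that replaces $\sign(c)$ by $\sign(c)\one\{|c|>\rho G/2\}$ in each coordinate. Let $w(S)$ be its output and $\Gamma(S)=F(w(S))-F_S(w(S))$. Along this run, define
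\[
D(S)=\min_{t,j}\Big||c_{t,j}|-\frac{\rho G}2\Big|,\qquad p(S)=\min\Big\{1,\Big(\frac{4D(S)}{\rho G}-1\Big)_+\Big\}.
\]
If $\tau\geq\rho G$, the modified run equals the Lion run and $p(S)=1$. Hence $\Err(\rho)\leq\E[p|\Gamma|]$.

Let $\tilde\xi_1,\dots,\tilde\xi_N$ be fresh samples. A superscript $(i)$ denotes evaluation at $S^{i\to\tilde\xi_i}$. While the runs on $S$ and $S^{i\to\tilde\xi_i}$ have the same iterates, their entries $c_{t,j}$ differ by at most $2G\omega_{t,i}\leq2G/b\leq\rho G/4$. If $p^{(i)}>0$, then $D^{(i)}>\rho G/4$, so by induction all iterates agree. In that case
\[
w^{(i)}=w,\qquad|\Gamma^{(i)}-\Gamma|\leq1/N,\qquad D^{(i)}\leq D+2G\omega_{t^*,i},
\]
where $t^*$ is a step attaining $D(S)$. Thus $(p^{(i)}-p)_+\leq8\omega_{t^*,i}/\rho$ in all cases. Since $t^*$ does not depend on $i$, \eqref{eq:omega} and the exchangeability of $\xi_i,\tilde\xi_i$ give
\begin{equation}\label{eq:p}
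\sum_i\E|p^{(i)}-p|=2\sum_i\E(p^{(i)}-p)_+\leq16/\rho .
\end{equation}

Let $\varphi(x)$ be $\sqrt Nx$ clipped to $[-1,1]$, and let $A_i=f(w;\tilde\xi_i)-f(w;\xi_i)$. Then $|A_i|\leq1$ and $\Gamma=\frac1N\sum_i\E[A_i\mid S]$. Swapping $\xi_i$ and $\tilde\xi_i$, and using $w^{(i)}=w$ when $p^{(i)}>0$, gives $\E[A_ip\varphi(\Gamma)]=-\E[A_ip^{(i)}\varphi(\Gamma^{(i)})]$. With~\eqref{eq:p},
\[
\E[p\,\Gamma\varphi(\Gamma)]=\frac1{2N}\sum_i\E\big[A_i\big(p\varphi(\Gamma)-p^{(i)}\varphi(\Gamma^{(i)})\big)\big]\leq\frac8{N\rho}+\frac1{2\sqrt N}.
\]
The theorem follows from $|x|\leq x\varphi(x)+\frac1{4\sqrt N}$.
\end{proof}

\section{Generalization Analysis for Polynomial Horizons}\label{app:b}

We first bound the change of a softmax probability when its logits change.

\begin{lemma}\label{lem:softmax}
Let $(\pi_v)$ be a probability vector, and let the functions $\theta_v$ satisfy $\|\theta_v\|_{\mathcal G}\leq\kappa\leq\frac18$. Then, for each $u$,
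\[
\Big\|\frac{e^{\theta_u}}{\sum_v\pi_ve^{\theta_v}}-1\Big\|_{\mathcal G}\leq4\kappa(1-\pi_u).
\]
\end{lemma}

\begin{proof}
The fraction equals $(1+g)^{-1}$ with $g=\sum_{v\neq u}\pi_v(e^{\theta_v-\theta_u}-1)$. We have $\|g\|_{\mathcal G}\leq(1-\pi_u)(e^{2\kappa}-1)\leq2.4\kappa(1-\pi_u)\leq0.3$. The geometric series gives $\|(1+g)^{-1}-1\|_{\mathcal G}\leq\|g\|_{\mathcal G}/0.7$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Write $\|\cdot\|$ for $\|\cdot\|_{\mathcal G_Y}$. Let $\mathcal U$ consist of the monomials in $\mathcal G_Y$ of degree $1,\dots,\lceil\log_2N\rceil$ and their negatives. Then $\log|\mathcal U|\leq N\Delta^2$. Monomials of higher degree are bounded by $\frac1{2N}$. Hence, for probability measures $\mu,\mu'$,
\begin{equation}\label{eq:dual}
|\langle h,\mu-\mu'\rangle|\leq\|h\|\Big(\max_{u\in\mathcal U}\langle u,\mu-\mu'\rangle+\frac1N\Big).
\end{equation}

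\textbf{Step 1: revealing more information.}
Let $Y_0=Y$ and $k_0=\lfloor\gamma/(8\Delta)\rfloor$. Since $\gamma\geq32\Delta$, we have $k_0-1\geq\gamma/(16\Delta)$. Let $\mu_k=\E[\mu_S\mid Y_k]$. For $k<k_0$, given $(S,Y_k)$, draw $u_{k+1}\in\mathcal U$ with probability proportional to $\exp(N\Delta\langle u,\mu_S-\mu_k\rangle)$, and set $Y_{k+1}=(Y_k,u_{k+1})$.

Define $h_{k,i}$ for the mechanism $S\mapsto Y_k$ in the same way as $h_i$, and let $\bar h_k=\frac1N\sum_ih_{k,i}$. For a fixed value of $Y_k$, replacing $\xi_i$ by $x$ changes the logit of $u$ by $\Delta(u(x)-u(\xi_i))$. As a function of $x$, this has norm at most $2\Delta$. By Lemma~\ref{lem:softmax}, each draw multiplies the likelihood ratio by a function within $8\Delta$ of $1$ in norm. Since $(1+8\Delta)^{k_0}\leq e^\gamma\leq1+2\gamma$, for $k\leq k_0$ we get
\begin{equation}\label{eq:hk}
\|\bar h_k\|\leq3H+2\gamma\leq5\gamma+3(H-\gamma)_+ .
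\end{equation}

By Bayes' rule, the law of $\xi_i$ given $Y_k$ has density $1+\E[h_{k,i}(x)\mid Y_k]$ with respect to $\D$. Thus $\mu_k=(1+\psi_k)\D$ with $\psi_k=\E[\bar h_k\mid Y_k]$. As $(\mu_k)$ is a martingale, $(\psi_k)$ is a martingale in $L^2(\D)$. Put
\[
V_k=\E\langle\psi_k^2,\D\rangle,\qquad X_k=\max_{u\in\mathcal U}\langle u,\mu_S-\mu_k\rangle\in[0,1].
\]
The sequence $V_k$ is nondecreasing. By Jensen's inequality and~\eqref{eq:hk},
\begin{equation}\label{eq:cap}
V_k\leq(5\gamma+3/N)^2\leq36\gamma^2 .
\end{equation}

\textbf{Step 2: bias forces fluctuation.}
The output probabilities sum to one on every dataset. So $\E[h_{k,i}(x)\mid S]=0$ for every $x$, and therefore $\E\langle\bar h_k,\mu_S-\D\rangle=0$. Since $\mu_k$ is a function of $Y_k$, we obtain the identity
\[
V_k=\E\langle\psi_k,\mu_k-\D\rangle=\E\langle\bar h_k,\mu_k-\D\rangle=\E\langle\bar h_k,\mu_k-\mu_S\rangle .
\]
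By~\eqref{eq:dual}, \eqref{eq:hk} and $\gamma\Delta\geq32\Delta^2\geq11/N$,
\begin{equation}\label{eq:bias}
V_k\leq5\gamma\,\E X_k+11/N\leq5\gamma\,\E X_k+\gamma\Delta .
\end{equation}

\textbf{Step 3: fluctuation creates bias.}
The expected score of the softmax draw is at least the maximum score minus $\log|\mathcal U|/(N\Delta)\leq\Delta$. Both $u_{k+1}$ and $\mu_k$ are functions of $Y_{k+1}$. So, for $k<k_0$,
\begin{equation}\label{eq:fluct}
\E X_k-\Delta\leq\E\langle u_{k+1},\mu_S-\mu_k\rangle=\E\langle u_{k+1}(\psi_{k+1}-\psi_k),\D\rangle\leq\sqrt{V_{k+1}-V_k}.
\end{equation}
The last step uses Cauchy--Schwarz and the orthogonality of martingale increments.

\textbf{Step 4: conclusion.}
By~\eqref{eq:bias} and~\eqref{eq:fluct}, $V_k\leq6\gamma\Delta+5\gamma\sqrt{V_{k+1}-V_k}$. Suppose $V_1>12\gamma\Delta$. Then $V_{k+1}\geq V_k+V_k^2/(100\gamma^2)$ for $1\leq k<k_0$. With~\eqref{eq:cap}, this gives
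\[
\frac1{V_k}-\frac1{V_{k+1}}\geq\frac1{100\gamma^2+V_k}\geq\frac1{136\gamma^2}.
\]
Summing over $k$ yields $V_1\leq136\gamma^2/(k_0-1)\leq2176\gamma\Delta$. So $V_1\leq2176\gamma\Delta$ in either case. Using~\eqref{eq:fluct} with $k=0$,
\[
\E\max_{u\in\mathcal G_Y}|\langle u,\mu_S-\D\rangle|\leq\E X_0+\sqrt{V_0}\leq\Delta+2\sqrt{V_1}\leq100\sqrt{\gamma\Delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
For $\rho>N^{-1/2}$ the claim follows from Theorem~\ref{th:1}. Assume $\rho\leq N^{-1/2}$ and condition on the schedule.

\textbf{Step 1: a randomized run.}
Let $\Lambda=\log(8dT)\leq2\Lg$. Process the entries $(t,j)$ in lexicographic order. At each entry draw a label $z\in\{-2,-1,0,1,2\}$ with probability
\[
\pi_z\propto\exp\Big(-\Lambda\Big(z-\frac{2c_{t,j}}{\rho G}\Big)^2\Big)\propto\exp\Big(\frac{4\Lambda z\,c_{t,j}}{\rho G}-\Lambda z^2\Big).
\]
If $z$ is odd, halt. Otherwise use $z/2$ in place of $\sign(c_{t,j})$. The output $Y$ is the string of labels, which determines all iterates reached. Let $\mathcal G_Y$ contain $\partial_jf(w_{t-1};\cdot)/(2G)$ for every $j$ and every step $t$ that was started. If the run finishes, add $f(w_T;\cdot)-\frac12$. We may take $R=dT+1$, so $\Delta\leq C\Lg/\sqrt N$.

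If $c_{t,j}=0$ or $|c_{t,j}|\geq\rho G$, every label other than $2\sign(c_{t,j})$ has probability at most $e^{-\Lambda}$. On a dataset with $\tau\geq\rho G$, the randomized run therefore reproduces the Lion run with probability at least $1-4dTe^{-\Lambda}=\frac12$. Hence
\begin{equation}\label{eq:reduce}
\Err(\rho)\leq2\,\E\max_{u\in\mathcal G_Y}|\langle u,\mu_S-\D\rangle| .
\end{equation}

\textbf{Step 2: the total cost is small.}
Assign cost $1-\pi_z$ to an entry at which label $z$ is drawn, and let $Q$ be the total cost. Fix $S$. At a given entry, let $q=\pi_{-1}+\pi_1$ be the halting probability. We claim that the expected cost $1-\sum_z\pi_z^2$ is at most $5q$.

Let $z^*$ be a most likely label. If $z^*$ is odd, then $q\geq\frac15$ and the claim holds. Suppose $z^*$ is even. By unimodality, each other even label is at most as likely as its odd neighbor in the direction of $z^*$, and these two neighbors are distinct. So $1-\pi_{z^*}\leq2q$, and the expected cost is at most $1-\pi_{z^*}^2\leq4q$.

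The run halts at most once, so from any history the expected remaining cost is at most $5$. By Markov's inequality, the remaining cost exceeds $10$ with probability at most $\frac12$. Each entry costs at most $1$. Applying this bound when the accumulated cost first passes each multiple of $11$ gives
\begin{equation}\label{eq:tail}
\P(Q>11k\mid S)\leq2^{-k},\qquad k=1,2,\dots
\end{equation}

\textbf{Step 3: the likelihood ratios.}
Fix $Y$, and hence the iterates. Replacing $\xi_i$ by $x$ changes $c_{t,j}$ by
\[
\frac1b\sum_{s\leq t:\ i\in B_s}a_{t-s}\big(\partial_jf(w_{s-1};x)-\partial_jf(w_{s-1};\xi_i)\big).
\]
This function of $x$ has $\mathcal G_Y$-norm at most $3G\omega_{t,i}$. So each logit at entry $(t,j)$ changes by a function of norm at most $24\Lambda\omega_{t,i}/\rho\leq\kappa$, where $\kappa=24\Lambda/(b\rho)\leq\frac18$. The ratio $1+h_i$ is a product over the processed entries. Lemma~\ref{lem:softmax} gives $\|h_i\|_{\mathcal G_Y}\leq e^{x_i}-1\leq x_ie^{x_i}$, where
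\[
x_i=\frac{96\Lambda}\rho\sum_{(t,j)}\omega_{t,i}\cdot\mathrm{cost}(t,j).
\]
By~\eqref{eq:omega}, $x_i\leq4\kappa Q$ and $\sum_ix_i\leq96\Lambda Q/\rho$. We may therefore take $H=\frac{96\Lambda}{N\rho}Qe^{4\kappa Q}$.

By~\eqref{eq:tail}, there is an absolute $C_1$ such that $Q_0=C_1\log N$ satisfies $\E[Q^2e^{Q/100}\one\{Q>Q_0\}]\leq N^{-2}$. Set $\gamma=C_2\Lg^2/(N\rho)$. For a large absolute $C_2$, we have $\gamma\geq\frac{96e\Lambda}{N\rho}Q_0$, and also $\gamma\geq32\Delta$ because $\rho\leq N^{-1/2}$. Finally, take the constant in the hypothesis $\rho\geq C\Lg^2/b$ so large that $\gamma\leq1$, $4\kappa Q_0\leq1$ and $8\kappa\leq\frac1{100}$.

Then $H\leq\gamma$ when $Q\leq Q_0$, and $H^2\leq Q^2e^{Q/100}$ always. So $\E(H-\gamma)_+^2\leq N^{-2}$. Lemma~\ref{lem:transfer} and~\eqref{eq:reduce} give $\Err(\rho)\leq200\sqrt{\gamma\Delta}\leq C\Lg^{3/2}N^{-3/4}\rho^{-1/2}$.
\end{proof}

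\section{Lower Bound Analysis of Lion Optimizer}\label{app:c}

Throughout this appendix, $w_0=0$, $\lambda=0$ and $\eta=1/\sqrt d$.

\begin{proof}[Proof of Theorem~\ref{th:3}]
Let $\xi$ be uniform on $[d]$ with $d=2N$. Let $f(w;\xi)=\phi(w_\xi)$, where $w_\xi$ is the $\xi$-th coordinate of $w$ and
\[
\phi(x)=\int_x^\infty\min\{\eta,\,(y+\eta)_+,\,(1/\eta-y)_+\}\,dy .
\]
Then $0\leq\phi\leq1$, $G=\eta$ and $L=1$. We have $\phi'(k\eta)=-\eta$ for $k=0,\dots,d-1$, and $\phi(d\eta)=\phi'(d\eta)=0$. So a coordinate advances by $\eta$ whenever it occurs in the batch, until it stops at $d\eta$. Every non-zero entry of $c_t=g_t$ has magnitude at least $G/b$. At the end $F_S(w_T)=0$, and at least half of the coordinates are still $0$. Hence $F(w_T)\geq\frac12\phi(0)=\frac12(1-\eta^2/2)\geq\frac38$.
\end{proof}

For Theorem~\ref{th:4}, we show that Lion can execute threshold queries on the whole sample. A \emph{program} has $J$ rounds. Round $j$ has a fixed coordinate $k_j\in[d-1]$. It asks a query $q:\Xi\to[-1,1]$, determined by the earlier answers, and receives $\alpha_j=\sign\langle q,\mu_S\rangle$. A string $\alpha\in\{\pm1\}^j$ is \emph{feasible} if it is the string of the first $j$ answers on some dataset. Its \emph{position} is $P(\alpha)=\sum_{l\leq j}\alpha_le_{k_l}\in\mathbb Z^{d-1}$. We require that
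\begin{itemize}
\item[(i)] distinct feasible strings of equal length have distinct positions;
\item[(ii)] distinct feasible strings of length $J$ have positions at distance at least $d$.
\end{itemize}
Each feasible $\alpha$ of length $J$ carries a terminal loss $\ell_\alpha:\Xi\to[0,1]$.

\begin{lemma}\label{lem:sim}
There is an absolute $c_0\in(0,1]$ with the following property. For every program and all $0<\beta_1\leq\beta_2<1$, there is a regular instance with $T=3nJ+d$ such that, for every epoch schedule and $s\in(0,1]$: if all queries asked on $S$ satisfy $|\langle q,\mu_S\rangle|\geq s$ and the answers are $\alpha$, then
\[
\tau\geq c_0\chi sG\qquad\text{and}\qquad f(w_T;\cdot)=\tfrac14+\tfrac12\ell_\alpha .
\]
\end{lemma}

\begin{proof}
Write $w=(x,v)\in\R\times\R^{d-1}$, where $x$ serves as a clock. Each round lasts three epochs, and $d$ idle steps follow the last round. We first prescribe gradients $g_t^0+g_t^1(\xi)$, up to a common positive factor, and then realize them by a loss. By linearity, $c_t=c_t^0+c_t^1$ and $m_t=m_t^0+m_t^1$.

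\textbf{Step 1: the deterministic part.}
Let the $x$-entry of $c_t^0$ be $-1$ at every step. In the three epochs of round $j$, let its $v_{k_j}$-entry be $2$, $0$ and $-2$, respectively. All other entries are zero. This sequence is produced by $g_t^0=(c_t^0-\beta_1m_{t-1}^0)/(1-\beta_1)$, for which
\[
m_t^0=\frac{\beta_2-\beta_1}{1-\beta_1}m_{t-1}^0+\frac{1-\beta_2}{1-\beta_1}c_t^0 .
\]
This is a convex combination. So $\|m_t^0\|_2\leq3$ and $\|g_t^0\|_2\leq6/(1-\beta_1)$.

\textbf{Step 2: the data part.}
Let $q$ be the query of round $j$. At step $l\in[3n]$ of this round, let the $v_{k_j}$-entry of $g^1(\xi)$ be $\beta_2^lq(\xi)$ in the first epoch, $0$ in the second, and $-\beta_2^lq(\xi)$ in the third. All other entries vanish, and $g^1=0$ in the idle steps.

Suppose $m^1=0$ at the start of the round. Each epoch partitions $[N]$, so after the first epoch the active entry of $m^1$ equals $n(1-\beta_2)\beta_2^n\langle q,\mu_S\rangle$. In the second epoch, the active entry of $c$ is therefore
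\[
\beta_1n(1-\beta_2)\beta_2^{l-1}\langle q,\mu_S\rangle,\qquad n<l\leq2n .
\]
At step $3n$ the contributions of the first and third epochs cancel, so $m^1=0$ again. Since the entries of $c^1$ lie in $[-1,1]$, the active entry of $c$ is at least $1$ in the first epoch and at most $-1$ in the third. The moves in these two epochs cancel. Thus round $j$ changes $v$ by $-\eta n\alpha_je_{k_j}$, and every non-zero entry of $c$ has magnitude at least $\chi s/(1-\beta_1)$.

\textbf{Step 3: the iterate determines the gradient.}
The intended iterates form a finite subset of $\eta\mathbb Z^d$, and the clock $x=\eta t$ determines the step. At a given step of round $j$, up to a deterministic shift,
\[
-v/\eta=nP(\alpha_1,\dots,\alpha_{j-1})+l'\alpha_je_{k_j},
\]
where $l'\in\{0,\dots,n\}$ counts the completed steps of the second epoch. If $l'=n$, this determines the answers by~(i). If $l'<n$, two values of the first term differ by an element of $2n\mathbb Z^{d-1}$, while two values of the second differ by less than $2n$. So the first term is determined, and by~(i) so are the earlier answers. In both cases the current query is determined. Each intended iterate $\bar w$ before time $T$ thus has a single prescribed gradient $g_{\bar w}(\xi)$, of norm at most $7/(1-\beta_1)$.

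\textbf{Step 4: the loss.}
Let $\varphi$ be a smooth radial bump with values in $[0,1]$, equal to $1$ near the origin and supported in the open ball of radius $\frac12$. Its gradient and Hessian have norms bounded independently of the dimension. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\epsilon=(1-\beta_1)\eta/14$, and $v_\alpha=-\eta nP(\alpha)$ for feasible $\alpha$ of length $J$. Define $f=\frac34+f_1-f_2$ by
\begin{align*}
f_1(w;\xi)&=\epsilon\sum_{\bar w}\varphi\Big(\frac{w-\bar w}\eta\Big)\,g_{\bar w}(\xi)^\top(w-\bar w),\\
f_2(w;\xi)&=\frac12\,\zeta\big(\eta(x-3nJ\eta)\big)\sum_\alpha\varphi\big(\eta(v-v_\alpha)\big)\big(1-\ell_\alpha(\xi)\big).
\end{align*}
In each sum the supports are disjoint; for $f_2$ this follows from~(ii) and $\eta d=1/\eta$. Hence $|f_1|\leq\frac14$ and $0\leq f_2\leq\frac12$. Both functions have gradients of norm $O(\eta)$ and Hessians of norm $O(1)$. So the instance is regular with $G=C\eta$.

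The function $f_1$ vanishes on the lattice, and $\nabla f_1(\bar w;\xi)=\epsilon g_{\bar w}(\xi)$. The gradient of $f_2$ vanishes during the $J$ rounds. In the idle steps $v=v_\alpha$, where $-f_2$ has zero $v$-gradient and a nonpositive $x$-derivative. This only makes the clock entry of $c_t$ more negative. By induction, Lion follows the intended path, with $\tau\geq\epsilon\chi s/(1-\beta_1)=\chi s\eta/14$. At time $T$ the argument of $\zeta$ equals $1$, so $f(w_T;\cdot)=\frac14+\frac12\ell_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:4}]
Let $r=\lceil N\rho/(c_0\chi)\rceil\leq2N\rho/(c_0\chi)$. It suffices to prove the bounds $c(N^{-1/2}+r^{-1})$ for~(a) and $c(N^{-1/2}+N^{-1/4}r^{-1/2})$ for~(b). Let $Z$ be a sum of $N$ independent uniform signs. H\"older's inequality and $\E Z^4\leq3N^2$ give $\E|Z|\geq\sqrt{N/3}$.

If $r>\sqrt N/10$, both bounds are of order $N^{-1/2}$. Take $f(w;\xi)=\xi$ with $\xi$ uniform on $\{0,1\}$. Then $\tau=\infty$ and $\Err(\rho)=\E|Z|/(2N)\geq c/\sqrt N$.

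Now let $r\leq\sqrt N/10$, so that the second terms dominate. Let $\xi=(\xi^1,\dots,\xi^M)$ be uniform on $\{\pm1\}^M$. We apply Lemma~\ref{lem:sim} with $s=r/N$, for which $c_0\chi s\geq\rho$.

\textbf{Part (a).}
Let $K_j=\#\{i:\xi_i^j=1\}$. These are independent copies of $K\sim\mathrm{Bin}(N,\frac12)$. Put $k^*=\lfloor\frac N2+\frac N{16r}\rfloor-3r$, $J=M=2^N$ and $d=2$. In round $j$, if all earlier answers are $-1$, ask $\frac{1+\xi^j}2-\frac{k^*}N$, whose empirical mean is $(K_j-k^*)/N$. Otherwise ask the constant $1$. Feasible strings consist of $-1$'s followed by $+1$'s, so~(i) and~(ii) hold. If the first $+1$ occurs in round $j$, let $\ell_\alpha=(1-\xi^j)/2$. If there is none, let $\ell_\alpha=0$.

For $0\leq k<k^*+3r$,
\[
\frac{\P(K=k+1)}{\P(K=k)}=\frac{N-k}{k+1}\geq\frac{1-1/(8r)}{1+1/(8r)}\geq1-\frac1{4r}.
\]
So $\P(K=k+2r)\geq\frac12\P(K=k)$ whenever $|k-k^*|<r$. Summing over these $k$ gives
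\[
\P(K\geq k^*+r\mid K>k^*-r)\geq\tfrac13 .
\]
With probability at least $1-(1-2^{-N})^{M}\geq\frac12$, some $K_j$ exceeds $k^*-r$. Hence, with probability at least $\frac16$, the first such $K_j$ exists and is at least $k^*+r$. On this event every query asked has an empirical mean of magnitude at least $r/N$, so $\tau\geq\rho G$. Moreover, since $r\leq\sqrt N/10$,
\[
F(w_T)-F_S(w_T)=\frac12\Big(\frac{K_j}N-\frac12\Big)\geq\frac12\Big(\frac1{16r}-\frac{3r}N\Big)\geq\frac1{64r}.
\]
Thus $\Err(\rho)\geq1/(384r)$.

\textbf{Part (b).}
Let $M$ be the largest odd integer not exceeding $\sqrt N/(2r)$, so that $M\geq\sqrt N/(4r)$. Let $d=M+1\leq\sqrt N$. For $j=1,\dots,M$ in turn, ask the query $\xi^j$ in coordinate $j$ for $d$ consecutive rounds. All $d$ answers equal $\sigma_j=\sign(Z_j)$, where $Z_j=\sum_i\xi_i^j$. So~(i) and~(ii) hold, $J=Md\leq N/2$ and $T\leq2N^2$. Take $\ell_\alpha(\xi)=\one\{\sum_j\sigma_j\xi^j<0\}$, whose population mean is $\frac12$.

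Let $A$ be the event that $|Z_j|\geq r$ for all $j$. On $A$ we have $\tau\geq\rho G$. The variable $Z$ takes at most $r$ values in $(-r,r)$, each with probability at most $N^{-1/2}$. So $\P(A)\geq1-Mr/\sqrt N\geq\frac12$.

Conditioned on $A$, the $M$ columns of the sample remain independent, and the entries of each column are exchangeable. For fixed $i$, the variables $\sigma_j\xi_i^j$, $j\in[M]$, are therefore i.i.d.\ signs with mean
\[
\frac1N\,\E\big[|Z|\,\big|\,|Z|\geq r\big]\geq\frac1{\sqrt{3N}} .
\]
Let $\Phi(x)$ be the probability that $M$ i.i.d.\ signs of mean $x$ have a positive sum. Then $\Phi$ is increasing, $\Phi(0)=\frac12$, and for $0\leq x\leq1/\sqrt{3N}$,
\[
\Phi'(x)=\frac M2\binom{M-1}{(M-1)/2}\Big(\frac{1-x^2}4\Big)^{(M-1)/2}\geq c\sqrt M .
\]
Consequently,
\[
\Err(\rho)\geq\P(A)\,\E[F(w_T)-F_S(w_T)\mid A]\geq\frac14\Big(\Phi\Big(\frac1{\sqrt{3N}}\Big)-\frac12\Big)\geq c\sqrt{\frac MN}\geq\frac{c}{N^{1/4}\sqrt r}.\qedhere
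\]
\end{proof}

\end{document}
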